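# Switching Autoregressive Models Need Exponentially Many States to Approximate Partially Observed Random Rotational Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable linear dynamical system is well approximated by a low-rank tensor autoregression. This suggests replacing switching linear dynamical systems (SLDSs), whose likelihood is intractable, with autoregressive hidden Markov models (ARHMMs). We determine the cost of this replacement for SLDSs whose modes are independent, uniformly random, damped rotations of $\mathbb R^D$. We assume isotropic noise, a bounded signal-to-noise ratio, an emission matrix of rank $k\ll D$, a memory of $O(D/k)$ steps, and a switching probability $\delta$ between $(k/D)^{1/5}$ and $1/2$. With high probability, every ARHMM with at most $\exp(c\,\delta\log(1/\delta)D/k)$ states gains at most $\varepsilon k$ nats per step over a model of independent observations, whatever its lags, rank and coefficients. With a larger constant in the exponent, some ARHMM comes within $\varepsilon k$ nats of the SLDS. When the signal and memory are strong enough, the logarithm of the number of states needed is therefore determined up to constants. In particular, two stable modes and one observed channel can require $e^{\Theta(D)}$ states. The lower bound uses no complexity assumption.

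## 1 Introduction

Two models are widely used to divide a time series into regimes with different dynamics. An SLDS carries its memory in a continuous latent state, and exact inference requires summing over all sequences of modes. An ARHMM regresses directly on past observations, and exact inference requires only the forward-backward algorithm.

Lee, Warrington, Glaser and Linderman [1] proposed switching autoregressive low-rank tensor (SALT) models to combine the small size of the first model with the tractability of the second. They proved that a low-rank autoregression approximates a single stable linear system, and hypothesized that SALT can likewise approximate an SLDS. They named two possible obstacles: unstable modes, and the transients that follow a switch.

The second obstacle might seem cheap to remove. One can add lags, raise the rank, or add states that describe the transients. An ARHMM can also try out hypotheses about earlier modes and let the likelihood choose among them. The usual lower bound for hidden Markov models does not exclude these remedies. That bound rests on the past reaching the future only through the discrete state, whereas an ARHMM can read the past directly.

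We show that these remedies fail for a typical high-dimensional rotational SLDS observed through few directions. Every mode is stable, and each mode alone is approximated by a single autoregression. Yet an ARHMM gains almost nothing over a model of independent observations until the logarithm of its number of states is proportional to the entropy of about $D/k$ consecutive modes (Theorem 1). Storing that history suffices (Theorem 2). The SLDS itself can be highly predictable (Proposition 1).

The proof rests on one observation. Different mode histories rotate the relevant information into exponentially many nearly orthogonal directions. Along a fixed path of its own states, an ARHMM reads only a linear sketch of the past, and any sketch misses almost all of those directions.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The orthogonal projection onto a subspace $W$ is $P_W$. Differential entropy is $\operatorname{Ent}$, mutual information is $\mathrm I$, and logarithms are natural.

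**Switching autoregressive models.** An ARHMM $q$ with $S$ states and $L$ lags has a hidden Markov chain $\sigma_t\in\{1,\dots,S\}$ and emissions

$$y_t\sim\mathcal N\Big(\sum_{l=1}^L A_l^{(\sigma_t)}y_{t-l}+b^{(\sigma_t)},\ \Sigma^{(\sigma_t)}\Big),\qquad \Sigma^{(\sigma)}\succ0 .$$

Its likelihood $q(y_{1:T}\mid y_{\le0})$ sums over $\sigma_{1:T}$. SALT models are ARHMMs with a CP or Tucker rank constraint on the coefficients, so every lower bound below applies to them. In a *gated* ARHMM, the transition probabilities may be arbitrary functions of all past observations. This class includes recurrent ARHMMs [2].

**Switching linear dynamical systems.** An SLDS [3] has a Markov chain of modes $z_t\in\{1,\dots,H\}$ and a latent state $x_t\in\mathbb R^D$. The mode selects the linear Gaussian dynamics of $x_t$. The observation $y_t\in\mathbb R^N$ is a noisy linear function of $x_t$. Given the entire mode sequence $z$, all remaining variables are jointly Gaussian.

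**Predictive gain.** Let $p$ be the stationary law of the observations, and let $\varphi$ be the density of one observation. Define

$$G(q)=\limsup_{T\to\infty}\frac1T\,\mathbb E_p\log\frac{q(y_{1:T}\mid y_{\le0})}{\prod_t\varphi(y_t)},\qquad G^*=\lim_{T\to\infty}\frac1T\,\mathbb E_p\log\frac{p(y_{1:T})}{\prod_t\varphi(y_t)} .$$

These are the gains in expected held-out log-likelihood over independent observations. The difference $G^*-G(q)\ge0$ is the Kullback–Leibler rate from $p$ to $q$.

## 3 The State Complexity of Rotational SLDSs

We first define the systems, and then state the lower and upper bounds.

### 3.1 Generative Model

Let $(z_t)_{t\in\mathbb Z}$ be a stationary Markov chain that leaves each mode with probability $\delta$. The destination probabilities are arbitrary. Given orthogonal $D\times D$ matrices $O_1,\dots,O_H$, consider the stationary solution of

$$x_t=\rho\,O_{z_t}x_{t-1}+\sqrt{1-\rho^2}\,\epsilon_t,\qquad y_t=Cx_t+\nu_t, \tag{1}$$

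where $0<\rho<1$ and the noises are independent standard Gaussian vectors. Every mode contracts at the same rate. Given $z$, we have $x_t\sim\mathcal N(0,I)$, so $\varphi=\mathcal N(0,I+CC^\top)$. Put

$$k=\operatorname{rank}C\ge1,\qquad d=D/k,\qquad \tau=(1-\rho^2)^{-1},\qquad h=\delta\log(1/\delta).$$

Thus $\tau$ is the memory time. For $\delta\le1/2$, the entropy rate of the modes is of order $h$.

We fix $H\ge2$, constants $s,\kappa>0$, and an accuracy $\varepsilon\in(0,1)$. We assume

$$\|C\|^2\le s,\qquad \tau\le\kappa d,\qquad d^{-1/5}\le\delta\le\tfrac12 . \tag{2}$$

The matrix $C$ is deterministic, and $N$ is unrestricted. All limits are taken as $d\to\infty$, uniformly over parameters satisfying (2).

### 3.2 A Lower Bound for Every ARHMM

**Theorem 1 (Small ARHMMs Barely Improve on Independence).** *Assume (2), and draw $O_1,\dots,O_H$ independently from Haar measure. There is $c=c(H,s,\kappa,\varepsilon)>0$ such that the following holds with probability $1-o(1)$. Every ARHMM with*

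$$\log S\le c\,h\,d$$

*satisfies $G(q)\le\varepsilon k$. So does every gated ARHMM with $\log S\le c\min(hd,k)$. The number of lags and all parameters of $q$ are unrestricted and may depend on the $O_i$.*

*Proof sketch.* The full proof is in Appendices A–C. Cut time into blocks of $n$ steps. Knowing the hidden state at the start of a block is worth at most $\log S$ nats. Given its hidden path within the block, the model predicts the signal from an $nk$-dimensional linear sketch of the past.

All mode words of length up to a small multiple of $d$ send the observed subspace to nearly orthogonal subspaces. A given sketch is therefore informative for only an exponentially unlikely set of mode histories. A likelihood bound then shows that mixing over hidden paths cannot compensate for this. ∎

### 3.3 A Matching Construction

**Theorem 2 (Storing the Recent Modes Suffices).** *Assume (2), with any orthogonal $O_1,\dots,O_H$. There is $c'=c'(H,s,\kappa,\varepsilon)$ such that, for large $d$, some ARHMM with $\log S\le c'hd$ and $L\le c'd$ satisfies $G(q)\ge G^*-\varepsilon k$.*

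The construction stores the last $L$ modes, shortening the record when it contains unusually many switches. The next result shows that there is a substantial gain to be captured.

**Proposition 1 (Rotational SLDSs Are Predictable).** *Every system of the form (1) satisfies*

$$G^*\ge\frac12\log\det(I+C^\top C)-\frac12\sqrt{\frac{D\operatorname{tr}(C^\top C)}{\tau}}-\log H .$$

Both results are proved in Appendix D.

## 4 Related Work

**Autoregressive approximations of linear systems.** The closest result is Proposition 1 of Lee et al. [1], which treats a single stable system. Their evidence for switching systems is experimental. Valente et al. [4] study when a latent linear system reduces to a first-order low-rank recurrent model.

**Approximate inference in switching systems.** Keeping a finite history of modes is a classical device [5, 6]. Petetin and Desbouvries [7] construct models with exact linear-time filters as approximations to switching systems. Theorem 2 combines the classical device with the mutual information argument for short windows used by Sharan et al. [8]. Our main contribution is Theorem 1, which shows that no other use of the states improves the exponent by more than a constant factor in the regime of Corollary 1 below.

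**Lower bounds.** Lerner and Parr [9] proved NP-hardness of approximate inference in conditional linear Gaussian networks. That result concerns worst-case computation. Theorem 1 concerns representation of typical instances and is unconditional. For ordinary hidden Markov models, the number of states bounds the information shared by past and future; see [10] for this quantity. Feng and Meng [11] bound the size of finite-state predictors by viewing their output laws as a codebook. These arguments do not directly apply when emissions can read arbitrarily many past observations.

**Tools.** We reveal Haar matrices one direction at a time, as in the analysis of approximate message passing [12] and in [13]. Lemma 1 is a random analogue of the ping-pong argument for free semigroups. Lemma 3 follows the Johnson bound of coding theory. The integral in Lemma 4 is Shtarkov's normalizing constant [14], whose logarithm is also known as maximal leakage [15]. The memory of a single random orthogonal network was studied by White et al. [16].

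## 5 Results

We now combine the bounds. All results in this section are theoretical.

### 5.1 The Number of States Needed

Let $S_\varepsilon$ be the least number of states of an ARHMM with $G^*-G(q)\le\varepsilon k$.

**Corollary 1.** *In the setting of Theorem 1, let every nonzero singular value of $C$ equal $\sqrt s$. Suppose that $s\ge e^3H^2$, $\tau=sd$ and $\varepsilon<1/2$. With probability $1-o(1)$,*

$$c\,\delta\log(1/\delta)\,\frac Dk\ \le\ \log S_\varepsilon\ \le\ c'\,\delta\log(1/\delta)\,\frac Dk .$$

*Proof.* Proposition 1 gives $G^*\ge\frac k2(\log(1+s)-1)-\log H\ge k$. By Theorem 1, any ARHMM with $\log S\le chd$ has $G^*-G(q)\ge(1-\varepsilon)k>\varepsilon k$. Theorem 2 gives the upper bound. ∎

### 5.2 Two Modes and One Channel

Take $H=2$, $N=k=1$ and a fixed $\delta$ in Corollary 1. The SLDS has $O(D^2)$ parameters. Each mode, run alone, is approximated by one autoregression with $O(D)$ lags (see (10) in Appendix D). With switching, every SALT model with at most $e^{chD}$ states loses at least

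$$\tfrac12\log(1+s)-\tfrac12-\log2-\varepsilon$$

nats per observation, with high probability. This loss can be made any fixed size by choosing $s$, and the dwell time $1/\delta$ can be any large constant.

### 5.3 Observation-Dependent Transitions

Take $k=\lfloor\sqrt D\rfloor$ and a fixed $\delta$ in Corollary 1. Then $k$ and $hd$ both have order $\sqrt D$. With high probability, $e^{\Theta(\sqrt D)}$ states are necessary and sufficient even for gated ARHMMs. In this regime, computing the transition probabilities with an arbitrarily large neural network improves the exponent by at most a constant factor.

## 6 Discussion

For the systems in Corollary 1, the transients identified in [1] cannot be repaired at polynomial cost. The exponent is the entropy of the modes over one memory time, up to constants. Extra lags and extra rank do not reduce its order.

The result has limits. It requires the latent dimension to be much larger than the rank of the emission matrix. It therefore does not conflict with the experiments in [1], whose synthetic systems have more observed than latent dimensions. The lower bound concerns damped rotations with isotropic process noise, and the constants are not optimized.

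Three cases remain open: dwell times between $d^{1/5}$ and $d$, full-rank emissions in which every direction is weakly observed, and restricted forms of gating when $k$ is small.

---

# Supplementary Materials

## Table of Contents

- **Appendix A:** Products of Random Rotations.
- **Appendix B:** Mixtures of Linear Sketches.
- **Appendix C:** Small ARHMMs Barely Improve on Independence.
- **Appendix D:** Approximation and Predictability.

We use three standard facts.

1. The unit sphere of $\mathbb R^m$ has a $u$-net with at most $(1+2/u)^m$ points.
2. If $v$ is uniform on the unit sphere of $\mathbb R^D$, then $\mathbb P(|v_1|>u)\le2e^{-Du^2/2}$.
3. Suppose $Y$ and $\xi$ are jointly Gaussian, $\operatorname{Cov}Y=\Sigma$, and $\operatorname{Cov}(Y\mid\xi)=\Sigma-\Delta\succeq rI$. Then

$$\mathrm I(Y;\xi)=\tfrac12\log\det\big(I+(\Sigma-\Delta)^{-1}\Delta\big)\le\frac{\operatorname{tr}\Delta}{2r}. \tag{3}$$

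## A Products of Random Rotations

Let $F_\emptyset\in\mathbb R^{D\times k}$ contain the orthonormal right singular vectors of $C$ with nonzero singular values. For a word $w=w_1\cdots w_l$ over $\{1,\dots,H\}$, define the frame

$$F_w=O_{w_1}^\top\cdots O_{w_l}^\top F_\emptyset .$$

Along the mode sequence, write $F_t=F_{z_1\cdots z_t}$ for $t\ge0$, and $F_{-l}=O_{z_0}\cdots O_{z_{-l+1}}F_\emptyset$ for $l\ge1$. For all integers $t>u$,

$$F_t^\top F_u=F_\emptyset^\top O_{z_t}\cdots O_{z_{u+1}}F_\emptyset .$$

**Lemma 1 (Distinct Words Give Nearly Orthogonal Frames).** *Let $C_1=8(12+4\log H)$ and $\ell\ge1$. With probability at least $1-e^{-2\ell}$, all distinct words $w,w'$ of length at most $\ell$ satisfy*

$$\|F_w^\top F_{w'}\|^2\le C_1\ell/d .$$

*Proof.* Put $j=2\ell k$. We may assume $j\le D$, since otherwise the bound exceeds one. Fix $w\ne w'$. A common prefix cancels from $F_w^\top F_{w'}$, so we may assume that the first letters differ or that $w'$ is empty.

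Compute both frames from right to left, using at most $j$ matrix-vector products. For each $i$, maintain an orthonormal basis of the span of the vectors submitted to $O_i^\top$. Whenever Gram–Schmidt adds a basis vector $e$, reveal $O_i^\top e$.

By Haar invariance, given everything revealed so far, this output is uniform among unit vectors orthogonal to the earlier outputs of $O_i^\top$. Its conditional law does not depend on $e$. We may therefore generate the outputs by reading successive columns of independent, uniformly distributed orthonormal frames $Z_1,\dots,Z_H\in\mathbb R^{D\times j}$.

The columns of $F_w$ lie in the span of $Z_{w_1}$. Hence $\|F_w^\top F_{w'}\|\le\|Z_{w_1}^\top Z'\|$, where $Z'$ is $Z_{w'_1}$ or $F_\emptyset$. In both cases $Z'$ is independent of $Z_{w_1}$.

The operator norm is at most twice the maximum of the bilinear form over two $1/4$-nets. Therefore

$$\mathbb P\big(\|F_w^\top F_{w'}\|>\mu\big)\le2\cdot9^{2j}e^{-D\mu^2/8}\le e^{10\ell k-D\mu^2/8}.$$

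Take $\mu^2=C_1\ell/d$ and sum over at most $H^{4\ell}$ pairs of words. ∎

In the statement of the next lemma, expectations are over $z$ with the rotations fixed. Put

$$a_l=\frac1k\,\mathbb E\|F_l^\top F_0\|_F^2,\qquad A(j)=\sum_{l=1}^j a_l,\qquad g=\Big\lceil\frac{2\log d}{\delta}\Big\rceil,\qquad \iota=\Big(\frac{g^4}{d}\Big)^{1/4}.$$

Assumption (2) gives $\iota=o(1)$.

**Lemma 2 (Switching Makes the Frames Isotropic).** *With probability $1-o(1)$ over the rotations, the following hold.*

1. *If $0\le u\le t-g$, then $\big\|\mathbb E[F_tF_t^\top\mid z_{\le u}]-I/d\big\|_F\le\iota\sqrt{k/d}$.*
2. *$A(j)\le2j/d+o(1)$, uniformly in $j$.*
3. *$\mathbb E\big\|\sum_{l\ge0}\rho^{2l}F_{-l}F_{-l}^\top\big\|_F^2\le C_2D$, where $C_2=1+2\kappa+4\kappa^2$.*

*Proof.* **Two short words.** Fix distinct words $w,w'$ of length $g$, and cancel their common prefix. We may then write $w=iu$, where $w'$ has the same length as $w$ and begins with another letter.

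Reveal the frames of all suffixes of $w'$ and all proper suffixes of $w$. So far $O_i^\top$ has been applied to at most $2g$ frames $F_v$, none with $v=u$. Let $\Phi$ be their concatenation, and let $P$ project onto its column space. Then

$$F_{w'}^\top F_w=F_{w'}^\top O_i^\top PF_u+F_{w'}^\top O_i^\top(I-P)F_u .$$

The first term is determined by the revealed frames. By Haar invariance, the second has conditional mean zero and conditional expected squared Frobenius norm at most $k^2/(D-2gk)$.

Consider the event of Lemma 1 with $\ell=g$, and put $\mu^2=C_1g/d$. On this event, $\|\Phi^\top\Phi-I\|\le2g\mu\le1/2$ for large $d$. The matrix $O_i^\top\Phi$ concatenates frames $F_{iv}$ with $iv\ne w'$. The first term thus has operator norm at most

$$\|F_{w'}^\top O_i^\top\Phi\|\,\|(\Phi^\top\Phi)^{-1}\|\,\|\Phi^\top F_u\|\le4g\mu^2 .$$

Its norm is always at most one, and the event fails with probability at most $d^{-2}$. Averaging over the rotations gives

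$$\mathbb E_O\|F_{w'}^\top F_w\|_F^2\le\frac{k}{d-2g}+16g^2\mu^4k+\frac k{d^2}=\frac kd\big(1+O(\iota^4)\big). \tag{4}$$

**Part 1.** Let $M_i=\mathbb E[F_gF_g^\top\mid z_0=i]$. Draw $w,w'$ independently from the law of $z_{1:g}$ given $z_0=i$. Since $\operatorname{tr}M_i=k$,

$$\|M_i-I/d\|_F^2=\mathbb E_{w,w'}\|F_w^\top F_{w'}\|_F^2-k/d .$$

The words coincide with probability at most $(1-\delta)^g\le d^{-2}$. By (4), the left side has mean $O(\iota^4)k/d$ over the rotations. By Markov's inequality, it is at most $\iota^2k/d$ for every $i$, with probability $1-O(\iota^2)$.

Given $z_{\le t-g}$, the conditional mean of $F_tF_t^\top$ is an orthogonal conjugate of some $M_i$. Further averaging preserves the bound.

**Part 2.** Lemma 1 gives $A(g)\le g\mu^2=o(1)$. Let $M=\sum_{u=1}^jF_uF_u^\top$. Then $\operatorname{tr}M=jk$, and stationarity gives $\mathbb E\|M\|_F^2\le jk(1+2A(j))$. By Part 1,

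$$\sum_{l=g}^{g+j-1}a_l=\frac1k\,\mathbb E\langle F_{j+g}F_{j+g}^\top,M\rangle\le\frac jd+\iota\sqrt{\frac jd\big(1+2A(j)\big)} .$$

It follows that $A(j)\le A(g)+j/d+\frac\iota2\big(j/d+1+2A(j)\big)$. Rearranging proves the claim.

**Part 3.** Expanding the square bounds the expectation by $k\tau\big(1+2\sum_{l\ge1}\rho^{2l}a_l\big)$. By Part 2,

$$\sum_{l\ge1}\rho^{2l}a_l=(1-\rho^2)\sum_{l\ge1}\rho^{2l}A(l)\le2\tau/d+o(1).$$

Now use $\tau\le\kappa d$. ∎

**Lemma 3 (A Subspace Captures Few Frames).** *Let $0<\alpha<1$, and suppose a family of frames satisfies $\|F_w^\top F_{w'}\|\le\alpha/8$ for $w\ne w'$. If $\dim W\le m$, at most $(8/\alpha)(5/\sqrt\alpha)^m$ of them satisfy $\|P_WF_w\|_F^2>\alpha k$. If $\dim W\le k$, at most $2/\alpha$ of them do.*

*Proof.* For any $j$ frames in the family, their block Gram matrix shows that $\|\sum_wF_wF_w^\top\|\le1+j\alpha/8$.

If $\dim W\le k$ and $j$ frames are captured, then $j\alpha k\le k(1+j\alpha/8)$. Hence $j\le2/\alpha$.

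In general, a captured frame has $\|P_WF_w\|>\sqrt\alpha$. So $\|F_w^\top v\|^2\ge\alpha/4$ for some $v$ in a $(\sqrt\alpha/2)$-net of the unit sphere of $W$. If $j$ frames share one net point, then $j\alpha/4\le1+j\alpha/8$, so $j\le8/\alpha$. The net has at most $(5/\sqrt\alpha)^m$ points. ∎

## B Mixtures of Linear Sketches

**Normalizing the observations.** An invertible linear change of observation coordinates preserves both the gain and the class of ARHMMs. Use the singular value decomposition of $C$ and rescale. Then $y_t=(y'_t,y''_t)$, where $y''$ is standard Gaussian white noise independent of everything else, and

$$y'_t=\Lambda F_\emptyset^\top x_t+\nu'_t\in\mathbb R^k .$$

Here $\Lambda$ is diagonal, $\|\Lambda\|\le1$, and $\operatorname{Cov}\nu'_t=I-\Lambda^2\succeq rI$ with $r=1/(1+s)$. Given $z$, each $y'_t$ is standard Gaussian, and

$$\operatorname{Cov}(y'_t,y'_u\mid z)=\rho^{|t-u|}\Lambda F_t^\top F_u\Lambda\qquad(t\ne u). \tag{5}$$

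Let $Y\in\mathbb R^m$, with $m=nk$, stack $n$ consecutive vectors $y'_t$. Let $Y_-$ stack all earlier ones. A *sketch* is a vector $VY_-$, where $V$ is deterministic, has at most $m$ orthonormal rows, and has finitely many nonzero columns. Let $\mathrm I_V(z)$ be the mutual information between $Y$ and $VY_-$ under the conditional law given $z$. Put $K=1+\frac12\log(1/r)$.

**Lemma 4 (Mixing Uninformative Sketches Does Not Help).** *Let $0<a<1$, and let $\mathcal G$ be an event determined by $z$. Suppose that $\mathbb P(\mathcal G,\ \mathrm I_V(z)>am)\le\beta$ for every sketch. Let $\bar q=\sum_{j=1}^J\pi_jq_j(Y\mid V_jY_-)$ be a mixture of conditional densities with constant weights. Then*

$$\mathbb E\log\frac{\bar q}{p(Y\mid z)}\le2\sqrt a\,m+2+2K+Km\Big(\mathbb P(\mathcal G^c)+\beta\min(e^{Km},J)\Big).$$

*Proof.* Let $\Sigma=\operatorname{Cov}(Y\mid z)$ and $\chi=Y^\top\Sigma^{-1}Y$. Then $\chi$ is chi-squared with $m$ degrees of freedom. Since $\operatorname{tr}\Sigma=m$, we have $\det\Sigma\le1$. Also $\operatorname{Cov}(Y\mid Y_-,z)\succeq rI$. Therefore

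$$\log\frac{p(Y\mid Y_-,z)}{p(Y\mid z)}\le\frac m2\log\frac1r+\frac\chi2\le Km+\frac{(\chi-2m)_+}2 . \tag{6}$$

**One component.** Fix $z$ and $j$, and put $\xi=V_jY_-$. Define

$$R_j=\frac{q_j(Y\mid\xi)}{p(Y\mid z)},\qquad U_j=\mathbb E\big[R_j\mathbf 1_{\chi\le2m}\mid z\big].$$

By (6), $U_j\le e^{Km}$. By Bayes' rule, and because $q_j(\cdot\mid\xi)$ integrates to one,

$$U_j=\iint q_j(Y\mid\xi)\,p(\xi\mid Y,z)\,\mathbf 1_{\chi\le2m}\,dY\,d\xi\le\int\sup_{Y:\,\chi\le2m}p(\xi\mid Y,z)\,d\xi .$$

Pass to canonical coordinates. In these coordinates $Y$ and $\xi$ are standard Gaussian, and given $Y$ the $\xi_i$ are independent with laws $\mathcal N(\gamma_iY_i,1-\gamma_i^2)$.

For $0<\lambda\le1$, bound the indicator by $e^{\lambda m-\lambda\|Y\|^2/2}$. In each coordinate,

$$\min_{u\in\mathbb R}\Big[\frac{(\xi_i-\gamma_iu)^2}{1-\gamma_i^2}+\lambda u^2\Big]=\frac{\xi_i^2}{1-\gamma_i^2+\gamma_i^2/\lambda}.$$

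Integrating over $\xi$ gives

$$U_j\le e^{\lambda m}\prod_i\Big(1+\frac{\gamma_i^2}{\lambda(1-\gamma_i^2)}\Big)^{1/2}\le\exp\big(\lambda m+\mathrm I_{V_j}(z)/\lambda\big).$$

The last step uses $1+x/\lambda\le(1+x)^{1/\lambda}$ and $\mathrm I_{V_j}(z)=-\frac12\sum_i\log(1-\gamma_i^2)$. Taking $\lambda=\sqrt a$ shows that $U_j\le e^{2\sqrt a\,m}$ whenever $\mathrm I_{V_j}(z)\le am$.

**The mixture.** Split $R=\sum_j\pi_jR_j$ as $R_{\rm lo}+R_{\rm hi}$, where $R_{\rm hi}$ collects the terms with $\mathrm I_{V_j}(z)>am$. Let $\mathcal E=\mathcal G\cap\{\chi\le2m\}$. The bounds on $U_j$ give

$$\mathbb E[R_{\rm lo}\mathbf 1_{\mathcal E}]\le e^{2\sqrt a\,m},\qquad \mathbb E[R_{\rm hi}\mathbf 1_{\mathcal E}]\le\beta e^{Km}.$$

A union bound also gives $\mathbb P(\mathcal G,R_{\rm hi}>0)\le J\beta$. For $\mathcal F=\mathcal E\cap\{R_{\rm hi}\le1\}$, the Markov and Chebyshev inequalities now yield

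$$\mathbb P(\mathcal F^c)\le\mathbb P(\mathcal G^c)+2/m+\beta\min(e^{Km},J).$$

By Jensen's inequality,

$$\mathbb E[\mathbf 1_{\mathcal F}\log R]\le\mathbb E\log(1+R_{\rm lo}\mathbf 1_{\mathcal E})\le2\sqrt a\,m+\log2 .$$

On $\mathcal F^c$, write $\log R$ as $\log\big(\bar q/p(Y\mid Y_-,z)\big)$ plus the left side of (6). The first term has expected positive part at most one, since $(\log x)_+\le x$. Also $\mathbb E(\chi-2m)_+\le\mathbb E(\chi-m)^2/(4m)=1/2$. Hence

$$\mathbb E[\mathbf 1_{\mathcal F^c}\log R]\le\tfrac54+Km\,\mathbb P(\mathcal F^c).$$

Adding the two contributions proves the lemma. ∎

## C Small ARHMMs Barely Improve on Independence

We prove Theorem 1, using the coordinates of Appendix B.

**Constants.** Choose $a\in(0,1)$ with $3a+2\sqrt a+4Ka\le\varepsilon$. Set

$$b=\frac{ar^2}3,\qquad B=\frac{C_2}{ab},\qquad \alpha=\frac bB,\qquad \eta=\min\Big(\frac{ab}4,\frac{\alpha^2}{128C_1}\Big),$$

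$$\theta=\frac1{4\big(K+\log(5/\sqrt\alpha)\big)},\qquad c=\min\Big(\frac{a\theta\eta}4,\frac{a\log2}{2+2K}\Big).$$

These depend only on $H,s,\kappa,\varepsilon$. Put $\ell=\lfloor\eta d\rfloor$. By (2), both $\delta\ell$ and $h\ell$ tend to infinity, and $\ell\ge g$ for large $d$.

Fix rotations satisfying Lemma 2, and Lemma 1 at length $2\ell$. Such rotations have probability $1-o(1)$. The frames of all words of length at most $2\ell$ then satisfy the hypothesis of Lemma 3.

**Reduction to one block.** Let $1\le n\le\ell$, and cut time into blocks of length $n$. In the sum defining the likelihood, bound by one the probability of entering the first state of each block. The likelihood is then at most a product of one factor $S\bar q$ per block. Here $\bar q$ is the density of the block given earlier observations, when its first hidden state is uniform.

An incomplete final block adds at most $O(1)$ to the expected log-likelihood ratio as $T\to\infty$. By stationarity, $nG(q)$ is at most $\log S$ plus the expected log ratio of $\bar q$ to the standard Gaussian density on one block.

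The density $\bar q$ is a mixture over at most $S^n$ hidden paths, with constant weights. Each component is Gaussian, with constant covariance and a mean affine in finitely many earlier observations. By Jensen's inequality, integrating out the block's noise coordinates $y''$ can only increase the expected log ratio. Condition also on the earlier values of $y''$, which are independent of $(y',z)$. Each component is now a density for $Y$ that depends on $Y_-$ only through a sketch. Thus

$$nG(q)\le\log S+\sup_{\bar q}\mathbb E\log\frac{\bar q}{p(Y\mid z)}+\mathbb E\,\mathrm{KL}\big(p(Y\mid z)\,\|\,\mathcal N(0,I_m)\big), \tag{7}$$

where the supremum is over the mixtures of Lemma 4 with $J\le S^n$. For $n=1$ every transition probability has been bounded by one, so (7) also holds for gated ARHMMs.

The last term of (7) is small. The eigenvalues $\lambda$ of $\Sigma=\operatorname{Cov}(Y\mid z)$ are at least $r$, so $\lambda-1-\log\lambda\le(\lambda-1)^2/r$. By (5) and Lemma 2, that term is at most

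$$\frac{\mathbb E\|\Sigma-I\|_F^2}{2r}\le\frac{mA(n)}r\le am . \tag{8}$$

**A typical event.** Place the block at times $\mathcal T=\{\ell+1,\dots,\ell+n\}$. Define

$$\mathcal C=\operatorname{Cov}(x_0,y'_{\le0}\mid z)=\big[\rho^lF_{-l}\Lambda\big]_{l\ge0},\qquad \Gamma=\mathcal C\mathcal C^\top .$$

These depend only on $z_{\le0}$. Since $0\preceq\Gamma\preceq\sum_l\rho^{2l}F_{-l}F_{-l}^\top$, Lemma 2 gives $\mathbb E\|\Gamma\|_F^2\le C_2D$. Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalues above $B$. Put

$$X_1=\sum_{t\in\mathcal T}\sum_{u=1}^\ell\|F_t^\top F_u\|_F^2,\qquad X_2=\sum_{t\in\mathcal T}\|F_t^\top\Pi\,\mathcal C\|_F^2=\sum_{t\in\mathcal T}\langle F_tF_t^\top,\Pi\Gamma\rangle .$$

Part 2 of Lemma 2 gives $\mathbb EX_1\le mA(2\ell)\le m(ab+o(1))$. Since $\operatorname{tr}(\Pi\Gamma)\le\|\Gamma\|_F^2/B$, Part 1 with $u=0$ gives

$$\mathbb EX_2\le n\Big(\frac{C_2D}{Bd}+\iota\sqrt{k/d}\sqrt{C_2D}\Big)=m\big(ab+o(1)\big).$$

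Let $\mathcal G$ be the event that $X_1+X_2\le bm$ and that $z_0,\dots,z_\ell$ contains at least $\delta\ell/2$ switches. The number of switches is binomial with parameters $\ell$ and $\delta$. Hence $\mathbb P(\mathcal G^c)\le3a$ for large $d$. The event $\mathcal G$ does not depend on any sketch.

**Every sketch is rarely informative.** Fix a sketch $V$. Let $V_0$ consist of its columns for times at most zero. Let $W$ be the range of $(I-\Pi)\mathcal CV_0^\top$, a matrix of operator norm at most $\sqrt B$. Then $\dim W\le m$, and $W$ depends only on $z_{\le0}$.

For $t\in\mathcal T$, we have $\operatorname{Cov}(y'_t,y'_{\le0}\mid z)=\rho^t\Lambda F_t^\top\mathcal C$. Split $\operatorname{Cov}(Y,VY_-\mid z)$ into the contributions from times $1,\dots,\ell$, from $\Pi\mathcal C$, and from $(I-\Pi)\mathcal C$. This gives

$$\|\operatorname{Cov}(Y,VY_-\mid z)\|_F^2\le3\Big(X_1+X_2+B\sum_{t\in\mathcal T}\|P_WF_t\|_F^2\Big).$$

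The observation noise ensures that $\operatorname{Cov}(VY_-\mid z)\succeq rI$. By (3),

$$\mathrm I_V(z)\le\frac{\|\operatorname{Cov}(Y,VY_-\mid z)\|_F^2}{2r^2}.$$

Suppose that $\mathcal G$ holds and $\|P_WF_t\|_F^2\le\alpha k$ for all $t\in\mathcal T$. Then $\mathrm I_V(z)\le3bm/r^2=am$.

On $\mathcal G$, therefore, $\mathrm I_V(z)>am$ requires that some word $z_{1:t}$ with $t\in\mathcal T$ is among those counted in Lemma 3. Given $z_{\le0}$, this list of words is fixed. Each word compatible with $\mathcal G$ has conditional probability at most $\delta^{\delta\ell/2}=e^{-h\ell/2}$. Lemma 4 thus applies with

$$\beta=\frac8\alpha\Big(\frac5{\sqrt\alpha}\Big)^me^{-h\ell/2}\quad\text{for any }n\le\ell,\qquad \beta=\frac2\alpha\,e^{-h\ell/2}\quad\text{for }n=1. \tag{9}$$

**Choosing the block length.** The assumption on $S$ gives $\log S\le a\theta h\ell/2\le h\ell/4$.

- If $k\le\theta h\ell$, take $n=\lfloor\theta h\ell/k\rfloor$. Then $n\le\ell$ and $\theta h\ell/2\le m\le\theta h\ell$. By (9), $\beta e^{Km}\le(8/\alpha)e^{-h\ell/4}=o(1)$.
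- If $k>\theta h\ell$, take $n=1$. Then $m=k$ and $\beta J\le\beta S\le(2/\alpha)e^{-h\ell/4}=o(1)$.

In both cases $\log S\le am$, and $2+2K\le am$ for large $d$.

For a gated ARHMM, we may assume $S\ge2$, and we take $n=1$. Again $\beta J=o(1)$. The assumption $\log2\le\log S\le ck$ gives both $\log S\le am$ and $2+2K\le am$.

In every case, combining (7), (8) and Lemma 4 and dividing by $m=nk$ gives, for large $d$,

$$\frac{G(q)}k\le3a+2\sqrt a+K\big(3a+o(1)\big)\le\varepsilon .$$

This proves Theorem 1. ∎

## D Approximation and Predictability

We return to the original coordinates of (1).

### D.1 Proof of Theorem 2

**Bounding the truncation error.** For $0\le l\le\infty$, let $e_l=\operatorname{Ent}(y_t\mid y_{t-l:t-1},z)$. This sequence is nonincreasing. By the chain rule, data processing, and (3) with $r=1$,

$$\sum_{l=0}^L(e_l-e_\infty)=\mathrm I(y_{1:L+1};y_{\le0}\mid z)\le\mathrm I(y_{1:L+1};x_0\mid z)\le\frac12\sum_{t\ge1}\rho^{2t}\operatorname{tr}(C^\top C)\le\frac{ks\tau}2 .$$

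Taking $L=\lceil s\kappa d/\varepsilon\rceil$ gives

$$e_L-e_\infty\le\varepsilon k/2 . \tag{10}$$

The same calculation applies to a constant mode sequence.

**Constructing the model.** Put $J=\lceil2\delta L\rceil\le L$. Let $\sigma_t=(z_{t-l},\dots,z_t)$, where $l\le L$ is the largest value for which this word has at most $J$ switches. The word $\sigma_t$ contains $z_t$, and $\sigma_{t+1}$ is a function of $(\sigma_t,z_{t+1})$. So $\sigma_t$ is a stationary Markov chain. Its number of states satisfies

$$S\le(L+1)H\sum_{j\le J}\binom LjH^j\le(L+1)H\,(eHL/J)^J .$$

By (2), $\log S=O(hd)$.

Use this chain as the hidden chain of $q$. In state $\sigma_t$, emit from the true conditional law of $y_t$ given $y_{t-l:t-1}$ and $z$. This is a Gaussian autoregression. It depends on $z$ only through $\sigma_t$, because $x_{t-l}$ is standard Gaussian given $z$.

Every predictive covariance lies between $I$ and $I+CC^\top$. Also $\mathbb P(l<L)\le1/(\delta L)$ by Chebyshev's inequality. The expected negative log emission density is therefore at most

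$$e_L+\frac{k\log(1+s)}{2\delta L}\le e_\infty+\varepsilon k$$

for large $d$.

**Comparing the laws.** Write $y_{\rm pre}=y_{1-L:0}$. Adjoining the hidden path can only increase divergence, so

$$\mathbb E\log\frac{p(y_{1:T}\mid y_{\rm pre})}{q(y_{1:T}\mid y_{\rm pre})}\le\mathrm I(\sigma_{1:T};y_{\rm pre})-\operatorname{Ent}(y_{1:T}\mid\sigma_{1:T},y_{\rm pre})+T(e_\infty+\varepsilon k).$$

By the Markov property, the mutual information equals $\mathrm I(\sigma_1;y_{\rm pre})\le\log S$. The entropy is at least $\operatorname{Ent}(y_{1:T}\mid z,y_{\le0})=Te_\infty$. Dividing by $T$ and letting $T\to\infty$ gives $G^*-G(q)\le\varepsilon k$. ∎

### D.2 Proof of Proposition 1

Fix $z$. Let $\Omega_t=\operatorname{Cov}(x_t\mid y_{1:t-1},z)^{-1}$, so $\Omega_1=I$. The Kalman recursion is

$$\Omega_t^+=\Omega_t+C^\top C,\qquad \Omega_{t+1}=O_{z_{t+1}}\big(\rho^2(\Omega_t^+)^{-1}+\tau^{-1}I\big)^{-1}O_{z_{t+1}}^\top .$$

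By induction, $I\preceq\Omega_t\preceq\tau I$. Write the eigenvalues of $\Omega_t^+$ as $1+\tau u_{ti}$, with $u_{ti}\ge0$. The eigenvalues of $\Omega_{t+1}$ are then $(1+\tau u_{ti})/(1+u_{ti})$.

The prediction step thus lowers the trace by at least $\tau\sum_iu_{ti}^2/(1+u_{ti})$, while the observation step raises it by $\operatorname{tr}(C^\top C)$. Since $\operatorname{tr}\Omega_{T+1}\ge\operatorname{tr}\Omega_1$,

$$\sum_{t\le T}\sum_{i\le D}\frac{u_{ti}^2}{1+u_{ti}}\le\frac{T\operatorname{tr}(C^\top C)}\tau .$$

Factoring the density of the observations into innovations gives

$$\log\det\operatorname{Cov}(y_{1:T}\mid z)=\sum_{t\le T}\log\frac{\det\Omega_t^+}{\det\Omega_t}=\log\det\Omega_{T+1}+\sum_{t,i}\log(1+u_{ti}).$$

Use $\log(1+u)\le u/\sqrt{1+u}$ and the Cauchy–Schwarz inequality. The right side is at most

$$D\log\tau+T\sqrt{D\operatorname{tr}(C^\top C)/\tau}.$$

Finally, $\operatorname{Ent}(y_{1:T})\le\operatorname{Ent}(y_{1:T}\mid z_{1:T})+T\log H$, and $G^*=\operatorname{Ent}(y_1)-\lim_T\operatorname{Ent}(y_{1:T})/T$. Substituting the Gaussian entropies proves the proposition. ∎
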